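# CALIBRATION OF THE SCENARIO APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The violation probability of the solution of a fully supported convex scenario program has a Beta distribution determined by the sample size and the dimension. For general programs and a fixed sample size, the dimension cannot be replaced by the observed complexity of the solution, and guarantees conditional on the complexity require prior information. This paper shows that both obstacles can be removed by following the solutions along the sequence of independent and identically distributed scenarios. The programs may be nonconvex and degenerate, provided that minima are attained and ties are broken in a fixed order. First, if scenarios are added until the optimal cost exceeds a prescribed level, then the Campi–Garatti bound, with the observed complexity and one scenario less, holds conditionally on the solution and its complexity. No smaller bound that is monotone in the sample size is valid. Second, suppose that the complexity is bounded and that this bound is issued, with confidence $1-\beta$, whenever the solution changes. Then almost surely either a solution with zero violation probability is reached, or the long-run fraction of false bounds is at most $\beta$, and exactly $\beta$ for nondegenerate programs. A weighted version covers unbounded complexity. Third, for bounded complexity and infinitely many changes, the violation probability $\mathsf V_N$ satisfies $\limsup N\mathsf V_N/\ln J_N=1$ almost surely, where $J_N$ is the number of changes up to time $N$.

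**Key words.** scenario approach, conditional risk assessment, calibration, sequential sampling, law of the iterated logarithm

**AMS subject classifications.** 90C15, 60F15, 62L12

## 1. Introduction.

The scenario approach [4] makes a decision under uncertainty by solving a program of the form

$$
\begin{aligned}&\min_{\theta\in\Theta}\ c(\theta)\\ &\text{subject to}\quad \theta\in\Theta_{\delta^{(i)}}\ \text{ for all } i=1,\dots,N,\end{aligned}\tag{1}
$$

where the scenarios $\delta^{(1)},\delta^{(2)},\dots$ are drawn independently from a probability space $(\Delta,\mathcal F,\mathsf P)$, and $\mathsf P$ is unknown. The reliability of the solution $\theta_N^*$ is measured as follows.

**Definition 1.** *The* violation probability, *or* risk, *of $\theta$ is $\mathsf V(\theta)=\mathsf P[\theta\notin\Theta_\delta]$. We write $\mathsf V_N=\mathsf V(\theta_N^*)$.*

For $k\ge1$, $n\ge0$, and $v\in[0,1]$, let $\mathsf B(k,n,v)$ be the probability of fewer than $k$ successes in $n$ Bernoulli trials with parameter $v$. Thus $\mathsf B(k,n,v)=1$ if $n<k$, and otherwise

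$$
\mathsf B(k,n,v)=\sum_{i=0}^{k-1}\binom ni v^i(1-v)^{n-i}.
$$

For $\beta\in(0,1)$, let $\varepsilon(k,n,\beta)$ be the root $v$ of $\mathsf B(k,n,v)=\beta$ if $n\ge k$, and let it be $1$ if $n<k$. In both cases

$$
v>\varepsilon(k,n,\beta)\iff \mathsf B(k,n,v)<\beta. \tag{2}
$$

The central result of the convex theory, under the existence and uniqueness assumptions of [5], is the following.

**Theorem 2** (Campi, Garatti). *For a convex program in $\mathbb R^d$ and $N\ge d$,*

$$
\mathsf P^N[\mathsf V_N>v]\le \mathsf B(d,N,v)\quad\text{for all } v\in(0,1). \tag{3}
$$

*Equality holds for fully supported programs, that is, those having almost surely exactly $d$ support constraints at every sample size $N\ge d$.*

The number of scenarios that actually determine the solution, its *complexity* $s_N$, is often much smaller than $d$. For nonconvex programs it may have no bound at all. One would therefore like to substitute $s_N$ for $d$ in (3). One would also like the resulting confidence to refer to the complexity that has been observed, rather than to an average over all its possible values. At a fixed sample size the substitution is invalid [6, 3], and conditional statements are impossible without additional information [11].

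*Example 1.* Minimize $x_1+x_2$ over $[0,1]^2$. Each scenario selects a coordinate $j$ by a fair coin and imposes $x_j\ge t$, with $t$ uniform in $[0,1]$. The complexity is $1$ when all the scenarios select the same coordinate, and in that case $\mathsf V_N\ge1/2$. Since $\varepsilon(1,N,\beta)\to0$, for large $N$ the substituted bound is false with probability one given $s_N=1$.

Now fix a solution with complexity $1$ and risk $v$, and ask *when* it appears. Its defining scenario produces it at time $N$ exactly when the solution satisfies the $N-1$ earlier scenarios. This has probability $(1-v)^{N-1}$. Given that the solution appears, its time of appearance is therefore geometric with parameter $v$. This time is observed, and it yields a confidence bound for $v$. The failure above comes from fixing $N$, which selects the rare runs in which the solution appears very late or survives very long. □

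The sequence $(\theta_N^*)_{N\ge0}$ was studied as a stochastic process by Ramponi [16]. For convex coercive programs he proved that, almost surely, $\mathsf V_N\to0$ and the cost converges to the value of the *essential robust problem* $\min\{c(\theta):\mathsf V(\theta)=0\}$. He also showed that the cost can converge arbitrarily slowly, and he raised the question of what survives without convexity.

We show that the risks along this sequence obey universal laws, and that convexity is not needed for them. The observation in Example 1 extends to any complexity $k$. The time at which a solution with risk $v$ appears is stochastically no larger than the time of the $k$th success in Bernoulli trials with parameter $v$. For nondegenerate programs the two times have the same law. This leads to the certificate

$$
\mathsf V_N\le\varepsilon(s_N,N-1,\beta), \tag{4}
$$

which is the bound of Theorem 2 with the observed complexity and one scenario less. We prove that (4) is valid conditionally on the solution when sampling stops at a prescribed cost level. We also prove that, for nondegenerate programs of bounded complexity, its nominal confidence equals its long-run frequency of success along almost every sequence of scenarios. Following [8], we call the latter property *calibration*.

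*Structure of the paper.* Section 2 gives the assumptions, summarizes the results, and compares them with the literature. Section 3 studies the time at which a solution is reported. Section 4 proves the finite-sample conditional certificates (Theorem 10), and section 5 proves calibration (Theorem 14). Section 6 finds the exact almost sure rate of the risk (Theorems 15 and 16) and returns to convex programs. Section 7 concludes.

## 2. Formalization of the problem.

### 2.1. Solutions, complexity, and updates.

Let $\Theta$ be a standard Borel space, and suppose that $\{(\theta,\delta):\theta\in\Theta_\delta\}$ is measurable. A measurable solution map $\theta^*$ assigns a point of $\Theta$ to each finite sample, including the empty one. For a finite set $I\subset\mathbb N$, let $\theta_I^*$ be the solution for $(\delta^{(i)})_{i\in I}$. Thus $\theta_N^*=\theta^*_{[N]}$, where $[N]=\{1,\dots,N\}$. Probability and expectation on $\Delta^\infty$ are denoted by $\mathsf P^\infty$ and $\mathsf E$, and $\mathsf E[X;A]$ means $\mathsf E[X\mathbb 1(A)]$.

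The following assumption is in force throughout the paper.

**Assumption 1.** *The solution does not depend on the order of the scenarios. For every sequence of scenarios and all finite $I\subseteq K$,*

$$
\theta_I^*=\theta_K^*\iff \theta_I^*\in\Theta_{\delta^{(j)}}\ \text{ for all } j\in K\setminus I .
$$

An immediate consequence is

$$
I\subseteq J\subseteq K,\quad \theta_I^*=\theta_K^*\quad\Longrightarrow\quad\theta_J^*=\theta_K^*. \tag{5}
$$

The second assumption is needed only for stopping at a cost level.

**Assumption 2.** *The cost $c:\Theta\to\mathbb R\cup\{+\infty\}$ is measurable, and $c(\theta_I^*)\le c(\theta_K^*)$ whenever $I\subseteq K$.*

Both assumptions hold for (1) if every feasible instance has a best point when ties in cost are broken by a fixed total order, and this point is measurable in the sample. To an infeasible instance we assign an extra point, which has cost $+\infty$ and belongs to every $\Theta_\delta$.

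**Definition 3.** *A* support set *at time $N$ is a set $I\subseteq[N]$ with $\theta_I^*=\theta_N^*$. The* complexity *$s_N$ is the smallest size of a support set. The program is* nondegenerate *if, for every $N$, there is almost surely only one inclusion-minimal support set. A time $N\ge1$ is an* update *if $\theta_N^*\ne\theta_{N-1}^*$. We denote the indicator of this event by $U_N$ and put $J_N=U_1+\dots+U_N$.*

By (5), $N$ is an update if and only if it belongs to every support set at time $N$. In particular $s_N\ge1$ at an update. Let $e_N$ be the number of indices that belong to every support set; these are the usual *support constraints*. Then $e_N\le s_N$, with almost sure equality for nondegenerate programs.

### 2.2. Main results of the paper.

The results hold for every $\mathsf P$ and can be summarized as follows.

- Under Assumption 2, stop when the cost first exceeds a level fixed in advance. Then (4) holds with confidence $1-\beta$ conditionally on the solution and its complexity. The last solution within the level also has a conditional upper bound, and it has a conditional lower bound if the program is nondegenerate (Theorem 10).
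- Suppose that the complexity is bounded and that updates never cease. Then almost surely the long-run fraction of updates at which (4) is false is at most $\beta$. It equals $\beta$ if the program is nondegenerate. The same holds within any measurable class of solutions and complexities that is visited by infinitely many updates. For unbounded complexity the updates are weighted by $1/s_N$, and equality is proved when $s_N/N\to0$ (Theorem 14).
- For bounded complexity, either the risk vanishes after finitely many steps or $\limsup N\mathsf V_N/\ln J_N=1$. Hence always $\limsup N\mathsf V_N/\ln\ln N\le1$, whatever the dimension (Theorem 15). A series test identifies all the nonincreasing almost sure bounds on $\mathsf V_N$ (Theorem 16).

### 2.3. Discussion of the assumptions and comparison with the literature.

Assumption 1 is the property called consistency in [12]. It is unrelated to consistency in the sense of [16]. It requires neither convexity nor finite dimension. Unlike [16], however, we need the solution to be defined from the empty sample on.

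The wait-and-judge theory [6, 10, 12] bounds the risk in terms of $s_N$ at a fixed $N$, with a confidence averaged over $s_N$. Calafiore [3, Theorem 1] recently determined the exact worst case in that setting. If nondecreasing levels $u_k$ are certified at complexities $k$, the worst error probability is the probability that, for some $k$, the $(k+1)$st smallest of $N$ uniform variables exceeds $u_k$. A fixed-size certificate must therefore pay for one more degree of freedom and for all the complexities that might have occurred. Certificate (4) pays for neither. This does not contradict [3] or [11], because our sample size is determined by the data.

Conditional assessments are obtained in [11] from a prior on the complexity. In [2] a conditional Beta law is obtained when the probability of the observed complexity is stable in the sample size. The Gamma laws for Poisson stopping sets in [19] rest on a similar invariance. We assume neither a prior nor an invariance. The incremental scheme of [13] also uses a random sample size, but its purpose is to reach a prescribed risk with unconditional confidence.

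Several ingredients are known. Lemma 9 is the basic formula of [6, 10]. Counting solutions through their defining and conflicting constraints is standard in computational geometry [7, 14]. Estimating a probability from the time of the $k$th success is Haldane's inverse sampling [15]. Logarithmic averaging is familiar from almost sure limit theory [1]. For the minimum of uniform variables, the laws of section 6 are classical [17]. To our knowledge, the validity of (4) at a cost level, its almost sure calibration, and the extension of those laws to general scenario programs are new.

## 3. The time at which a solution is reported.

We shall certify solutions at several kinds of random times. The next definition isolates what these times have in common.

**Definition 4.** *A* reporting rule *$R$ measurably assigns to each nonempty sample either no report or a point of $\Theta$, irrespective of the order of all the scenarios but the last. Write $R_I$ for its value on $(\delta^{(i)})_{i\in I}$, listed by increasing index. We require that, whenever $I\subseteq J\subseteq K$ have the same largest element and $R_I=R_K=\theta\in\Theta$,*

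$$
R_J=\theta\qquad\text{and}\qquad\theta\in\Theta_{\delta^{(j)}}\ \text{ for all } j\in K\setminus I. \tag{6}
$$

*If a report $R_n=R_{[n]}$ is made at time $n$, a* witness *is a set $I\subseteq[n]$ with $n\in I$ and $R_I=R_n$. The* size *$k_n$ of the report is the smallest size of a witness.*

Expressions involving $R_n$ or $k_n$ are taken to be zero when no report is made.

**Lemma 5.** *The following are reporting rules, with the stated sizes. In* (R4) *and* (R5), *$y\in\mathbb R$ is fixed and Assumption 2 holds.*

| Rule | Report at time $n$ | Made when | Size |
|---|---|---|---|
| (R1) | $\theta_n^*$ | $n$ is an update | $s_n$ |
| (R2) | $\theta_{n-1}^*$ | always | $s_{n-1}+1$ |
| (R3) | $\theta_{n-1}^*$ | $n$ is an update | $s_{n-1}+1$ |
| (R4) | $\theta_n^*$ | $c(\theta_{n-1}^*)\le y<c(\theta_n^*)$ | $s_n$ |
| (R5) | $\theta_{n-1}^*$ | $c(\theta_{n-1}^*)\le y<c(\theta_n^*)$ | between $s_{n-1}+1$ and $s_{n-1}+s_n$ |

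*Proof.* After relabeling we may take $K=[n]$. Write $I^-=I\setminus\{n\}$.

Suppose that (R1) or (R4) reports at time $n$. Then $n$ is an update, so every support set $I$ contains $n$, and $I^-$ is not a support set. For (R4) we also have $c(\theta^*_{I^-})\le c(\theta^*_{n-1})\le y$. Hence the witnesses are exactly the support sets, and (6) follows from (5) and Assumption 1.

For the other rules, $R_I=R_n=\theta$ implies $\theta^*_{I^-}=\theta^*_{n-1}=\theta$. Thus $\theta^*_{J^-}=\theta$, and $\theta$ satisfies all the scenarios outside $I$. It remains to check that a report is made on $J$. For (R2) this is automatic. For (R3) the condition is $\theta\notin\Theta_{\delta^{(n)}}$, which is the same for $I$ and $J$. For (R5) it follows from $c(\theta_J^*)\ge c(\theta_I^*)>y$.

The witnesses of (R2) and (R3) are the support sets at time $n-1$ with $n$ added. Every witness of (R5) has this form too. Finally, the union of a support set at time $n-1$ and one at time $n$ is a witness of (R5). ∎

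For $k\ge1$ and $v\in(0,1]$, let $T$ be the time of the $k$th success in Bernoulli trials with parameter $v$. With the convention $0^0=1$,

$$
\pi_{k,v}(n):=\Pr[T=n]=\binom{n-1}{k-1}v^k(1-v)^{n-k}\quad(n\ge k),\qquad \Pr[T>n]=\mathsf B(k,n,v).
$$

We put $\pi_{k,v}(n)=0$ for $n<k$.

**Lemma 6.** *Fix $k\ge1$, $v\in(0,1]$, and $\beta\in(0,1)$. Let $0\le h_m\le(1-v)^m$ for $m\ge0$, and put $p_n=\binom{n-1}{k-1}h_{n-k}$ for $n\ge k$.*

1. *If $h_{m+1}\le(1-v)h_m$ for all $m$, then $\sum_np_n\mathbb 1(v>\varepsilon(k,n-1,\beta))\le\beta\sum_np_n$.*
2. *If $h_{m+1}\ge(1-v)h_m$ for all $m$, then $\sum_np_n\mathbb 1(v<\varepsilon(k,n,1-\beta))\le\beta\sum_np_n$.*
3. *For every $N\ge1$,*
$$
\sum_{n\le N}\pi_{k,v}(n)\,\mathbb 1(v>\varepsilon(k,n,\beta))\ \ge\ \beta\sum_{n\le N}\pi_{k,v}(n)-N\pi_{k,v}(N).
$$

*Proof.* Write $\pi=\pi_{k,v}$ and $p_n=\rho_n\pi(n)$. The sequence $\rho$ is bounded. It is nonincreasing in point 1 and nondecreasing in point 2; if $v=1$, take it constant. Let $t$ be the least integer with $\mathsf B(k,t,v)<\beta$.

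By (2), the condition in point 1 reads $n>t$. A nonincreasing and a nondecreasing function of $T$ have nonpositive covariance. Hence

$$
\sum_{n>t}\rho_n\pi(n)\le\Pr[T>t]\sum_n\rho_n\pi(n)\le\beta\sum_np_n .
$$

The condition in point 2 reads $n\le t'$, where $t'$ is the largest integer with $\mathsf B(k,t',v)>1-\beta$. Since $\Pr[T\le t']<\beta$, the same argument applies.

For point 3, put $F=\Pr[T\le N]$. The condition reads $n\ge t$, and $\Pr[T\ge t]=\mathsf B(k,t-1,v)\ge\beta$. The left-hand side is therefore at least

$$
\max\{0,\beta-(1-F)\}\ge\beta F-F(1-F).
$$

It remains to show that $F(1-F)\le N\pi(N)$. This is trivial if $v=1$ or $N<k$. Otherwise, the ratio $\pi(n+1)/\pi(n)=(1-v)n/(n-k+1)$ is nonincreasing for $n\ge k$. Hence the hazard $\lambda_n=\pi(n)/\Pr[T\ge n]$ is nondecreasing. It follows that $F\le\sum_{n\le N}\lambda_n\le N\lambda_N$, and so $F(1-F)\le N\lambda_N\Pr[T\ge N]=N\pi(N)$. ∎

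The next proposition shows that every reporting rule produces sequences of the kind in point 1. In a degenerate program a report can have many smallest witnesses. We divide the report equally among them, and use the fact that further scenarios can only reduce the share of each.

**Proposition 7.** *Let $R$ be a reporting rule and $k\ge1$. There are measurable functions $h_m:\Delta^k\to[0,1]$, $m\ge0$, vanishing on the samples $b$ that give no report, such that*

$$
h_{m+1}(b)\le\big(1-\mathsf V(R(b))\big)h_m(b) \tag{7}
$$

*and, for all $n\ge k$ and all measurable $\varphi\ge0$,*

$$
\mathsf E[\varphi(R_n);\,k_n=k]=\binom{n-1}{k-1}\int_{\Delta^k}\varphi(R(b))\,h_{n-k}(b)\,\mathsf P^k(db). \tag{8}
$$

*Proof.* For $z\in\Delta^m$ and $b\in\Delta^k$, consider the sample $(z,b)$. If it gives a report and the positions of $b$ form a witness of smallest size, let $W_m(z,b)$ be the reciprocal of the number of such witnesses. Otherwise let $W_m(z,b)=0$. Define

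$$
h_m(b)=\int_{\Delta^m}W_m(z,b)\,\mathsf P^m(dz).
$$

Write $\delta_I=(\delta^{(i)})_{i\in I}$. By construction,

$$
\varphi(R_n)\mathbb 1(k_n=k)=\sum_{I\subseteq[n],\ n\in I,\ |I|=k}\varphi(R(\delta_I))\,W_{n-k}(\delta_{[n]\setminus I},\delta_I).
$$

The $\binom{n-1}{k-1}$ terms have the same expectation, which gives (8).

To prove (7), let $z'\in\Delta$ and suppose that $W_{m+1}(z,z',b)>0$. By (6), the sample $(z,b)$ also gives the report $R(b)$, and $R(b)\in\Theta_{z'}$. The witnesses of $(z,b)$ are then exactly the witnesses of $(z,z',b)$ that avoid the position of $z'$. So $b$ is still a smallest witness, and the number of smallest witnesses has not increased. Therefore

$$
W_{m+1}(z,z',b)\le W_m(z,b)\,\mathbb 1(R(b)\in\Theta_{z'}).
$$

Integration over $z$ and $z'$ gives (7). ∎

**Proposition 8.** *Let $R$ be a reporting rule and $\bar N\in\mathbb N\cup\{\infty\}$. For all measurable $g:\Theta\times\mathbb N\to[0,\infty)$ and $\beta:\Theta\to(0,1)$,*

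$$
\sum_{n\le\bar N}\mathsf E\big[g(R_n,k_n);\ \mathsf V(R_n)>\varepsilon(k_n,n-1,\beta(R_n))\big]\le\sum_{n\le\bar N}\mathsf E\big[g(R_n,k_n)\,\beta(R_n)\big].
$$

*Proof.* Expand both sides by (8), and compare them for fixed $k$ and $b$. If $v=\mathsf V(R(b))$ is zero, the contribution to the left-hand side is zero. Otherwise apply Lemma 6 (point 1) to the sequence $h_m(b)\mathbb 1(m+k\le\bar N)$, which still satisfies (7). ∎

For bounds in the opposite direction we use the following known formula [6, 10]. Let $\mathcal B_k\subseteq\Delta^k$ be the set of samples of size $k$ that have complexity $k$. For such a sample $b$, let $A(b)=\{\delta:\theta^*(b)\in\Theta_\delta\}$.

**Lemma 9.** *If the program is nondegenerate, then for $0\le k\le n$ and every symmetric measurable $\Phi:\Delta^n\to[0,\infty]$,*

$$
\mathsf E[\Phi;\,s_n=k]=\binom nk\int_{\mathcal B_k}\int_{A(b)^{n-k}}\Phi(b,z)\,\mathsf P^{n-k}(dz)\,\mathsf P^k(db).
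$$

*Proof.* By Assumption 1, a set $I$ of size $k$ is an inclusion-minimal support set if and only if $\delta_I\in\mathcal B_k$ and all the other scenarios lie in $A(\delta_I)$. Almost surely there is only one inclusion-minimal support set, and its size is $s_n$. Sum over $I$. ∎

## 4. Conditional certificates at a cost level.

Fix a real number $y\ge c(\theta_0^*)$ before sampling, and let

$$
\tau=\inf\{N:c(\theta_N^*)>y\}.
$$

Then $\theta_\tau^*$ is the first solution beyond the level $y$, and $\theta_{\tau-1}^*$ is the last one within it. Let $r$ be the size of the report made by (R5). Thus $r$ is the smallest number of scenarios, the last one included, that reproduce both $\theta^*_{\tau-1}$ and the crossing of $y$. Like $s_\tau$, it is a function of the data.

**Theorem 10.** *Suppose that Assumptions 1 and 2 hold. Fix $\beta\in(0,1)$ and a cap $\bar N\in\mathbb N\cup\{\infty\}$. Suppose that $\mathcal E=\{\tau<\infty,\ \tau\le\bar N\}$ has positive probability, and let $\mathsf P_{\mathcal E}=\mathsf P^\infty[\,\cdot\mid\mathcal E]$. Then, $\mathsf P_{\mathcal E}$-almost surely,*

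1. *$\mathsf P_{\mathcal E}\big[\mathsf V_\tau>\varepsilon(s_\tau,\tau-1,\beta)\ \big|\ \theta_\tau^*,s_\tau\big]\le\beta$;*
2. *$\mathsf P_{\mathcal E}\big[\mathsf V_{\tau-1}>\varepsilon(r,\tau-1,\beta)\ \big|\ \theta_{\tau-1}^*,r\big]\le\beta$;*
3. *if, moreover, the program is nondegenerate and $\bar N=\infty$,*
$$
\mathsf P_{\mathcal E}\big[\mathsf V_{\tau-1}<\varepsilon(s_{\tau-1}+1,\tau,1-\beta)\ \big|\ \theta_{\tau-1}^*,s_{\tau-1}\big]\le\beta .
$$

*Proof.* By Assumption 2, rules (R4) and (R5) report at time $\tau$ and at no other time. Proposition 8 for (R4) therefore reads

$$
\mathsf E\big[g(\theta_\tau^*,s_\tau);\ \mathcal E\cap\{\mathsf V_\tau>\varepsilon(s_\tau,\tau-1,\beta)\}\big]\le\beta\,\mathsf E\big[g(\theta_\tau^*,s_\tau);\ \mathcal E\big].
$$

Since $g\ge0$ is arbitrary, this is point 1. Rule (R5) gives point 2 in the same way.

For point 3, fix $k\ge1$ and $b\in\mathcal B_{k-1}$, and put $v=\mathsf V(\theta^*(b))$. Define

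$$
h_m(b)=\mathbb 1\big(c(\theta^*(b))\le y\big)\ \mathsf P^{m+1}\big[\{(z,z'):\ z\in A(b)^m,\ c(\theta^*(b,z,z'))>y\}\big].
$$

Integrate out $\delta^{(n)}$ and apply Lemma 9 to the first $n-1$ scenarios. This gives

$$
\mathsf E\big[\varphi(\theta^*_{n-1});\ \tau=n,\ s_{n-1}=k-1\big]=\binom{n-1}{k-1}\int_{\mathcal B_{k-1}}\varphi(\theta^*(b))\,h_{n-k}(b)\,\mathsf P^{k-1}(db).
$$

Clearly $h_m\le(1-v)^m$, and $h_m=0$ if $v=0$. One more scenario from $A(b)$ cannot lower the final cost, so $h_{m+1}\ge(1-v)h_m$. Apply Lemma 6 (point 2) for each $b$ with $v>0$. Multiplying by an arbitrary $\varphi(\theta^*(b))\ge0$ and integrating proves point 3. ∎

*Remarks.* (A) Given the solution, its risk is a fixed unknown number, and the certificate is random only through $\tau$. The guarantee therefore survives any selection based on the solution, such as adopting it only if it has a convenient structure. (B) Since $\varepsilon$ is nondecreasing in its first argument, the bounds in points 1 and 2 remain valid, conditionally on the solution, when $s_\tau$ and $r$ are replaced by larger numbers. It is enough to find some support set or witness. □

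The bound in point 1 cannot be lowered, even for linear programs and even without conditioning.

**Proposition 11.** *Let $\tilde\varepsilon(k,n)\in[0,1]$ be nonincreasing in $n$. Suppose that $\tilde\varepsilon(k,n_0)<\varepsilon(k,n_0-1,\beta)$ for some $n_0\ge k\ge1$. Then there are a linear scenario program in $\mathbb R^k$ and a level $y$ such that $\tau<\infty$ almost surely and*

$$
\mathsf P^\infty[\mathsf V_\tau>\tilde\varepsilon(s_\tau,\tau)]>\beta .
$$

*Proof.* Choose $v$ strictly between $\tilde\varepsilon(k,n_0)$ and $\varepsilon(k,n_0-1,\beta)$. Identify $\theta\in\mathbb R^k$ with the polynomial $q_\theta(t)=t^k-\theta_1t^{k-1}-\dots-\theta_k$. The cost is $\theta_1$, the sum of the roots, and ties are broken lexicographically. The domain is a box containing all such polynomials with roots in $[-k,1]$. With probability $v$, a scenario imposes $q_\theta(t)=0$ for a uniform $t\in(0,1)$. Otherwise it imposes nothing. Let $y=0$.

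While fewer than $k$ roots are prescribed, the others can be placed at $-k$, so the optimal cost is negative. The $k$th prescribed root almost surely determines the polynomial and makes the cost positive. Hence $\tau$ has the law $\pi_{k,v}$, while $s_\tau=k$ and $\mathsf V_\tau=v$. The bound $\tilde\varepsilon$ is false whenever $\tau\ge n_0$. This event has probability $\mathsf B(k,n_0-1,v)>\beta$. ∎

## 5. Almost sure calibration.

Proposition 8 concerns expected numbers of false certificates. To pass to a single sequence of scenarios, we must control the dependence between solutions computed from nested samples. Symmetry is enough for this.

**Lemma 12.** *For $n\ge1$, let $Y_n\in[0,1]$ be a measurable function of the first $n$ scenarios that is symmetric in the first $n-1$. Let $\bar Y_n$ be its average over all the permutations of the $n$ scenarios, and suppose that $\bar Y_n\le1/n$ almost surely. Put $S_N=\sum_{n\le N}Y_n$ and $\Psi_N=\mathsf ES_N$. Then*

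$$
\operatorname{Var}S_N\le9\Psi_N .
$$

*If $\Psi_N$ is bounded, then $S_N$ is almost surely bounded. Otherwise $S_N/\Psi_N\to1$ almost surely.*

*Proof.* Let $a_n=\mathsf EY_n$ and $D_n=Y_n-\bar Y_n$. For $m<n$, the variable $D_n$ is symmetric in the first $m$ scenarios, while $D_m$ averages to zero over their permutations. Hence $\mathsf E[D_mD_n]=0$. Moreover $\mathsf ED_n^2\le\mathsf EY_n^2\le a_n$. Therefore $\operatorname{Var}\sum_{n\le N}D_n\le\Psi_N$.

Next we recall a standard inequality (cf. [9]). If $Z$ is a symmetric square-integrable function of $n$ scenarios, its Hoeffding decomposition gives $\operatorname{Var}Z=\sum_{j\ge1}\binom nj\sigma_j^2$. For $m\le n$ it also gives

$$
\operatorname{Var}\mathsf E[Z\mid\delta^{(1)},\dots,\delta^{(m)}]=\sum_{j\ge1}\binom mj\sigma_j^2\le\frac mn\operatorname{Var}Z .
$$

Since $\operatorname{Var}\bar Y_n\le a_n/n$, the Cauchy–Schwarz inequality yields

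$$
\operatorname{Cov}(\bar Y_m,\bar Y_n)\le\sqrt{\frac mn\cdot\frac{a_m}m\cdot\frac{a_n}n}=\frac{\sqrt{a_ma_n}}n\qquad(m\le n).
$$

Using $2\sqrt{a_ma_n}\le a_n\sqrt{n/m}+a_m\sqrt{m/n}$, we obtain

$$
\operatorname{Var}\sum_{n\le N}\bar Y_n\le\sum_{n\le N}a_n\sum_{m\ge1}\frac{\sqrt{n/m}}{\max\{m,n\}}\le4\Psi_N .
$$

Indeed, the terms with $m\le n$ and those with $m>n$ each contribute at most $2$ to the inner sum. Adding the two standard deviations proves the variance bound.

The claim for bounded $\Psi_N$ follows from monotone convergence. Otherwise, let $N_j$ be the first index with $\Psi_{N_j}\ge j^2$, so that $\Psi_{N_j}\le j^2+1$. Chebyshev's inequality and the Borel–Cantelli lemma give $S_{N_j}/\Psi_{N_j}\to1$ almost surely. Both $S_N$ and $\Psi_N$ are nondecreasing, and $\Psi_{N_{j+1}}/\Psi_{N_j}\to1$. Hence the whole sequence converges. ∎

Fix a measurable function $g:\Theta\times\mathbb N\to[0,1]$, which selects the solutions and complexities of interest. We consider two systems of weights:

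$$
w_n=g(\theta_n^*,s_n)\,\frac{U_n}{s_n}\qquad\text{or}\qquad w_n=g(\theta_n^*,s_n)\,\frac1n . \tag{9}
$$

The first counts updates, and the second counts all sample sizes on a logarithmic scale. In both, $w_n=0$ when $s_n=0$, and such terms are omitted from all sums.

The average of $U_n$ over the permutations of the first $n$ scenarios is $e_n/n\le s_n/n$. Lemma 12 therefore applies to either system of weights. It also applies to their products with any $[0,1]$-valued function of $(\theta_n^*,s_n,n)$.

**Proposition 13.** *For either system in* (9), *every $N$, and every $\beta\in(0,1)$,*

$$
\sum_{n\le N}\mathsf E\big[w_n;\ \mathsf V_n>\varepsilon(s_n,n-1,\beta)\big]\le\beta\sum_{n\le N}\mathsf Ew_n . \tag{10}
$$

*If the program is nondegenerate, then also*

$$
\sum_{n\le N}\mathsf E\big[w_n;\ \mathsf V_n>\varepsilon(s_n,n,\beta)\big]\ge\beta\sum_{n\le N}\mathsf Ew_n-1 . \tag{11}
$$

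*Proof.* For the first system, (10) is Proposition 8 for (R1). For the second, apply Proposition 7 to (R2), at time $n+1$ and with size $k+1$. For $k\ge1$ this gives

$$
\frac1n\,\mathsf E[\varphi(\theta_n^*);\,s_n=k]=\frac1k\binom{n-1}{k-1}\int\varphi(R(b))\,h_{n-k}(b)\,\mathsf P^{k+1}(db),
$$

where we used $\frac1n\binom nk=\frac1k\binom{n-1}{k-1}$. Now (10) follows from Lemma 6 (point 1), as in the proof of Proposition 8.

Suppose that the program is nondegenerate. Then $e_n=s_n$, so the two systems give the same expectations in (11). For $b\in\mathcal B_k$, put $v=\mathsf V(\theta^*(b))$. By Lemma 9, $\binom nk\mathsf P^k[\mathcal B_k\cap\{v=0\}]\le1$ for every $n\ge k$. Hence $v>0$ almost everywhere on $\mathcal B_k$ when $k\ge1$.

Let $\mu$ be the measure on the disjoint union of the sets $\mathcal B_k$, $k\ge1$, that has density $1/(kv^k)$ with respect to $\mathsf P^k$. Lemma 9 now reads

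$$
\frac1n\,\mathsf E[\varphi(\theta_n^*,s_n);\,s_n\ge1]=\int\varphi(\theta^*(b),k)\,\pi_{k,v}(n)\,\mu(db).
$$

In particular, $\int N\pi_{k,v}(N)\,d\mu\le1$. Multiply the inequality in Lemma 6 (point 3) by $g(\theta^*(b),k)$ and integrate with respect to $\mu$. Since $g\le1$, this gives (11). ∎

**Theorem 14.** *Suppose that Assumption 1 holds, and let $w_n$ be either system in* (9). *The series $\sum_nw_n$ is almost surely finite or almost surely infinite. In the second case, put*

$$
\phi_N(\beta)=\frac{\sum_{n\le N}w_n\,\mathbb 1\big(\mathsf V_n>\varepsilon(s_n,n-1,\beta)\big)}{\sum_{n\le N}w_n}.
$$

*Then the following statements hold almost surely, simultaneously for all $\beta\in(0,1)$:*

1. *$\limsup_{N\to\infty}\phi_N(\beta)\le\beta$;*
2. *if, moreover, the program is nondegenerate and almost surely $s_n/n\to0$ along the times at which $w_n>0$, then*
$$
\lim_{N\to\infty}\phi_N(\beta)=\beta .
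$$

*Proof.* Let $\Psi_N=\sum_{n\le N}\mathsf Ew_n$. By Lemma 12, the series is almost surely finite if $\Psi_N$ is bounded. Otherwise $\sum_{n\le N}w_n/\Psi_N\to1$ almost surely. Assume the latter.

Let $S_N$ be the random sum whose expectation is the left-hand side of (10) or of (11). Then $\mathsf ES_N\le\Psi_N$. Whether or not $\mathsf ES_N$ is bounded, Lemma 12 gives $(S_N-\mathsf ES_N)/\Psi_N\to0$ almost surely. Thus (10) proves point 1 for rational $\beta$. Since $\phi_N$ is nondecreasing in $\beta$, point 1 follows for all $\beta$.

In the nondegenerate case, (11) and (2) show in the same way that, almost surely, for every rational $\beta'\in(0,1)$,

$$
\liminf_{N\to\infty}\frac{\sum_{n\le N}w_n\,\mathbb 1\big(\mathsf B(s_n,n,\mathsf V_n)<\beta'\big)}{\sum_{n\le N}w_n}\ge\beta' .
$$

Moreover,

$$
\mathsf B(k,n-1,v)-\mathsf B(k,n,v)=\frac kn\binom nkv^k(1-v)^{n-k}\le\frac kn .
$$

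Let $\beta'<\beta$. For all large $n$ with $w_n>0$, the inequality $\mathsf B(s_n,n,\mathsf V_n)<\beta'$ therefore implies $\mathsf B(s_n,n-1,\mathsf V_n)<\beta$. Hence $\liminf\phi_N(\beta)\ge\beta'$. Letting $\beta'\uparrow\beta$ proves point 2. ∎

*Remarks.* (A) If $s_n\le d$ for all $n$, the first system with $g(\theta,k)=\min\{k/d,1\}$ makes $\phi_N$ the ordinary fraction of updates at which (4) is false. With $g(\theta,k)=\mathbb 1(k=k_0)$, it is the ordinary fraction among the updates of complexity $k_0$, and no bound on the other complexities is needed. The second system with $g=1$ gives the logarithmic frequency of the sample sizes at which (4) is false.

(B) Under the hypotheses of point 2, the numbers $\mathsf B(s_n,n-1,\mathsf V_n)$ are asymptotically uniform on $[0,1]$ with respect to the weights. In this sense each such program has the exact Beta law of a fully supported one, with $s_n$ in place of $d$. The distribution of $s_n$ need not converge. □

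## 6. Back to consistency: the exact rate.

In [16, Proposition 12] the convergence $\mathsf V_N\to0$ is deduced from (3) by summing over all sample sizes. Counting solutions instead of sample sizes gives the exact rate. Put $\Lambda_N=\mathsf EJ_N=\sum_{n\le N}\mathsf E[e_n]/n$.

We shall use the following fact. Given the first $n$ scenarios, the waiting time to the next update is geometric with parameter $\mathsf V_n$. In particular, almost surely every solution with positive risk is eventually replaced, and no solution with zero risk is.

**Theorem 15.** *Suppose that Assumption 1 holds and that, for some integer $d\ge1$, $s_n\le d$ almost surely for all $n$. Then exactly one of the following alternatives holds:*

1. *almost surely there are finitely many updates, and the last solution has zero risk;*
2. *almost surely $J_N\to\infty$, $J_N/\Lambda_N\to1$, and*
$$
\limsup_{N\to\infty}\frac{N\mathsf V_N}{\ln J_N}=1 .
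$$

*In both cases $\limsup N\mathsf V_N/\ln\ln N\le1$ almost surely. Equality holds if the program is nondegenerate and $\mathsf V_0>0$.*

*Proof.* Apply Lemma 12 to $Y_n=U_n/d$. If $\Lambda_N$ is bounded, we obtain the first alternative. Suppose from now on that $\Lambda_N\to\infty$, so that $J_N/\Lambda_N\to1$ almost surely.

*Step 1: counting the solutions with large risk.* Define a measure on $(0,1]$ and its tail by

$$
\nu(A)=\sum_{n\ge1}\mathsf P^\infty[U_n=1,\ \mathsf V_{n-1}\in A],\qquad M(v)=\nu([v,1]).
$$

We claim that

$$
M(v)\le1+2\Lambda_N\qquad\text{whenever } Nv\ge2d. \tag{12}
$$

Let $X_N=\sum_{n\le N}\mathsf P^\infty[U_n=1,\ \mathsf V_n\ge v]$. Every replaced solution other than $\theta_0^*$ appeared at an update, so $M(v)\le1+\sup_{N'}X_{N'}$.

The law $\pi_{d,v}$ has mean $d/v$. By Markov's inequality, $\mathsf B(d,N,v)\le d/(v(N+1))<1/2$. Hence (4) with $\beta=1/2$ is false at every update $n>N$ with $\mathsf V_n\ge v$. Proposition 8 for (R1), with $g=\mathbb 1(\mathsf V(\theta)\ge v)$, gives $X_{N'}-X_N\le X_{N'}/2$ for every finite $N'>N$. Thus $X_{N'}\le2X_N\le2\Lambda_N$. This proves (12), and shows that $M$ is finite.

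*Step 2: the upper bound.* Fix $\eta\in(0,1)$ and put $\gamma(v)=(2+M(v))^{-1-\eta}$ for $v>0$. Since $\nu(\{v:M(v)\le u\})\le u$ for all $u\ge0$,

$$
\int\gamma\,d\nu\le\int_0^\infty(2+u)^{-1-\eta}\,du<\infty .
$$

Apply Proposition 8 to (R3), with $g=1$ and $\beta(\theta)=\gamma(\mathsf V(\theta))$. The value assigned to $\gamma(0)$ is immaterial, because solutions with zero risk are almost surely not reported. The expected number of false certificates is finite, so almost surely only finitely many occur.

For $N$ large, let $N'\ge N$ be the last time before the next update. The certificate issued at time $N'+1$ is true, so by (2),

$$
\mathsf B(d+1,N,\mathsf V_N)\ge\mathsf B(s_{N'}+1,N',\mathsf V_N)\ge\gamma(\mathsf V_N).
$$

Put $u=N\mathsf V_N$, and suppose that $u\ge2d$. Chernoff's bound gives $\mathsf B(d+1,N,\mathsf V_N)\le(\mathrm eu/d)^d\mathrm e^{-u}$. Together with (12), this yields

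$$
u-d\ln(\mathrm eu/d)\le(1+\eta)\ln(3+2\Lambda_N).
$$

Hence $\limsup N\mathsf V_N/\ln\Lambda_N\le1+\eta$. Let $\eta\downarrow0$ along a sequence, and recall that $J_N/\Lambda_N\to1$. This proves the upper bound. Since $J_N\le N$, it also gives $\mathsf V_N\to0$.

*Step 3: the lower bound.* Let $T_j$ be the time of the $j$th update, and let $v_j=\mathsf V_{T_j}$, which is almost surely positive. For $\eta\in(0,1)$ consider the events

$$
G_j=\{(T_{j+1}-T_j)\,v_j>(1-\eta)\ln j\}.
$$

Given the scenarios up to time $T_j$, the probability of $G_j$ is at least $(1-v_j)^{(1-\eta)(\ln j)/v_j}$. This is at least $1/j$ when $v_j\le\eta$, which holds for all large $j$. By Lévy's extension of the Borel–Cantelli lemma [18, section 12.15], almost surely infinitely many $G_j$ occur. On $G_j$, the time $N=T_{j+1}-1$ satisfies $J_N=j$ and $N\mathsf V_N>(1-\eta)\ln j$. Letting $\eta\downarrow0$ completes the proof of the second alternative.

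Finally, $e_n\le d$ gives $\Lambda_N\le d(1+\ln N)$, which proves the bound with $\ln\ln N$. If the program is nondegenerate, then $\mathsf Ee_n\ge\mathsf P^\infty[s_n\ge1]\ge\mathsf V_0$, so $\Lambda_N\ge\mathsf V_0\ln N$. When $\mathsf V_0>0$, the second alternative therefore holds and $\ln J_N/\ln\ln N\to1$. ∎

**Theorem 16.** *Under the hypotheses of Theorem 15, let $(\epsilon_n)$ be a nonincreasing sequence in $(0,1)$. The event $\{\mathsf V_n>\epsilon_n\text{ infinitely often}\}$ has probability $0$ if the series*

$$
\sum_n\mathsf E[\mathsf V_n;\ \mathsf V_n>\epsilon_n] \tag{13}
$$

*converges, and probability $1$ if it diverges. If* (3) *holds for all $N\ge d$, then* (13) *converges whenever*

$$
\sum_n\frac1n\,\mathsf B(d+1,n+1,\epsilon_n)<\infty . \tag{14}
$$

*If* (3) *holds with equality, then* (14) *is also necessary.*

*Proof.* Apply Lemma 12 to $Y_1=0$ and $Y_{n+1}=U_{n+1}\mathbb 1(\mathsf V_n>\epsilon_n)/d$. The expectations of these variables sum to (13) divided by $d$. So infinitely many of them are positive with probability $0$ or $1$, according as (13) converges or diverges.

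If infinitely many are positive, then $\mathsf V_n>\epsilon_n$ infinitely often. Conversely, a solution with $\mathsf V_n>\epsilon_n$ is almost surely replaced at some time $n'+1>n$. Then $\mathsf V_{n'}=\mathsf V_n>\epsilon_{n'}$, so $Y_{n'+1}>0$. This proves the first claim.

Inequality (3) says that $\mathsf V_n$ is stochastically dominated by a $\mathrm{Beta}(d,n-d+1)$ variable. The function $v\mapsto v\mathbb 1(v>\epsilon_n)$ is nondecreasing, and integrating it against the Beta density gives

$$
\mathsf E[\mathsf V_n;\ \mathsf V_n>\epsilon_n]\le\frac d{n+1}\,\mathsf B(d+1,n+1,\epsilon_n).
$$

Equality holds here if it holds in (3). ∎

We conclude by specializing the results to convex programs.

**Corollary 17.** *In* (1), *let $\Theta\subset\mathbb R^d$ be compact and convex, let the sets $\Theta_\delta$ be closed and convex, and let $c$ be linear, with ties broken lexicographically. Suppose that the measurability conditions of section 2.1 hold and that all finite programs are almost surely feasible.*

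1. *If $y\ge c(\theta_0^*)$ is below the value of the essential robust problem, then $\tau<\infty$ almost surely, and Theorem 10 applies.*
2. *Either $\theta_N^*$ almost surely solves the essential robust problem for all large $N$, or almost surely $\limsup N\mathsf V_N/\ln J_N=1$. In the second case the fraction of updates at which* (4) *is false has almost surely upper limit at most $\beta$, and it converges to $\beta$ if the program is nondegenerate.*
3. *If* (3) *holds with equality for all $N\ge d$, as for fully supported programs, then almost surely*
$$
\limsup_{N\to\infty}\frac{N\mathsf V_N-\ln\ln N}{\ln\ln\ln N}=d+1 .
$$

*Proof.* Point 1 follows from the almost sure convergence of the cost [16, Theorem 17].

The points of $\Theta$ strictly preferred to $\theta_N^*$ form a convex set $C$ that misses $\bigcap_{i\le N}\Theta_{\delta^{(i)}}$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. By feasibility, $C$ is one of them. Hence $s_N\le d$, and Theorems 14–16 apply.

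Any fixed point with zero risk almost surely satisfies all the scenarios. Taking a minimizing sequence of such points, we see that $c(\theta_N^*)$ almost surely never exceeds the essential robust value. A scenario solution with zero risk therefore solves the essential robust problem. Point 2 now follows from Theorems 14 and 15.

For point 3, take $\epsilon_n=u_n/n$ for large $n$, where $u_n=\ln\ln n+a\ln\ln\ln n$. Then

$$
\mathsf B(d+1,n+1,\epsilon_n)\sim\frac{u_n^d\,\mathrm e^{-u_n}}{d!}\sim\frac{(\ln\ln n)^{d-a}}{d!\,\ln n}.
$$

So (14) holds if and only if $a>d+1$, and Theorem 16 gives the claim. ∎

## 7. Conclusions.

The time at which a scenario solution appears carries information about its risk, with or without convexity. This information justifies the Campi–Garatti bound with the observed complexity in two senses: conditionally on the solution when sampling stops at a cost level, and as a long-run frequency along almost every sequence of scenarios. For programs of bounded complexity it also gives the exact almost sure rate of the risk.

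The results have limits. Certificate (4) is not valid in general at a prescribed sample size. Nor do we claim it when sampling stops because the certificate has become small enough: in Theorem 10 the user chooses the cost, and the data determine the certified risk. Moreover, the convergence in Theorem 14 is slow, because a program of bounded complexity has only $O(\ln N)$ updates up to time $N$. Future work may address

- which stopping times, beyond those given by reporting rules, preserve the conditional validity of (4);
- whether degenerate programs admit an exactly calibrated certificate that reduces to (4) in the nondegenerate case.

## REFERENCES

[1] I. Berkes and E. Csáki, *A universal result in almost sure central limit theory*, Stochastic Process. Appl., 94 (2001), pp. 105–134.

[2] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, preprint, arXiv:2609.01355, 2026.

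[3] G. C. Calafiore, *Foundations and limits of risk guarantees for scenario decisions*, preprint, arXiv:2612.34351, 2026.

[4] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006), pp. 742–753.

[5] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008), pp. 1211–1230.

[6] M. C. Campi and S. Garatti, *Wait-and-judge scenario optimization*, Math. Program., 167 (2018), pp. 155–189.

[7] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), pp. 387–421.

[8] A. P. Dawid, *The well-calibrated Bayesian*, J. Amer. Statist. Assoc., 77 (1982), pp. 605–610.

[9] A. Dembo, A. Kagan, and L. A. Shepp, *Remarks on the maximum correlation coefficient*, Bernoulli, 7 (2001), pp. 343–350.

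[10] S. Garatti and M. C. Campi, *Risk and complexity in scenario optimization*, Math. Program., 191 (2022), pp. 243–279.

[11] S. Garatti and M. C. Campi, *On conditional risk assessments in scenario optimization*, SIAM J. Optim., 33 (2023), pp. 455–480.

[12] S. Garatti and M. C. Campi, *Non-convex scenario optimization*, Math. Program., 209 (2025), pp. 557–608.

[13] S. Garatti, A. Carè, and M. C. Campi, *Complexity is an effective observable to tune early stopping in scenario optimization*, IEEE Trans. Automat. Control, 68 (2023), pp. 928–942.

[14] B. Gärtner and E. Welzl, *A simple sampling lemma: Analysis and applications in geometric optimization*, Discrete Comput. Geom., 25 (2001), pp. 569–590.

[15] J. B. S. Haldane, *On a method of estimating frequencies*, Biometrika, 33 (1945), pp. 222–225.

[16] F. A. Ramponi, *Consistency of the scenario approach*, SIAM J. Optim., 28 (2018), pp. 135–162.

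[17] H. Robbins and D. Siegmund, *On the law of the iterated logarithm for maxima and minima*, in Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability, Vol. 3, University of California Press, Berkeley, 1972, pp. 51–70.

[18] D. Williams, *Probability with Martingales*, Cambridge University Press, Cambridge, 1991.

[19] S. Zuyev, *Stopping sets: Gamma-type results and hitting properties*, Adv. in Appl. Probab., 31 (1999), pp. 355–366.
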